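# Hiding Attacker Actions in Partially-Observable Security Games: A Counterexample and a Short Proof of a Corrected Soundness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network defender rarely sees every step of an attack. Khakpour and Parker model this with a partially observable security game, which they turn into a perfect game by merging unobservable attack rules into observable ones. Their main theorem asserts that, when all defense triggers are observable, this preserves the observable step-unbounded defense objectives of the logic rPATL. We show that the theorem is false as stated, and we give a short proof of a corrected one. The corrected theorem covers the same games and objectives, under the same full-history semantics, but its transformation removes only *silent* capabilities. These are the unobservable capabilities whose rules have irrevocable prerequisites, keep the turn, can succeed and carry no reward. If every unobservable rule yields a silent capability, the defender needs only observation-based strategies. If these rules also succeed with probability 1, the original transformation is sound.

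## 1 Introduction

An intruder usually reaches a target through a chain of exploits, only some of which are detected. Stochastic games can describe the contest between the intruder and a defender, and games with perfect information can be model checked against rPATL [3]. It is therefore useful to know when undetected steps can be removed from a model without changing the answers.

Khakpour and Parker [5] propose such a removal for games built from attack graphs. They replace a partially observable game $\mathcal G$ by a perfect game $[\mathcal G]$, in which each observable rule is merged with the unobservable rules that prepare it. Their Theorem 1 says that the two games satisfy the same observable step-unbounded defense objectives, provided that the defense triggers are observable. The argument uses a weak bisimulation, three lemmas, value iteration, and an induction on paths inside an induction on formulas.

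*That statement has no proof at full strength, because it is false.* An attacker can exploit a vulnerability unseen and keep the resulting capability after the vulnerability is patched. The game $[\mathcal G]$ forgets this capability, and so it can certify a defense that fails with certainty.

Either the transformation or the hypotheses must change, and one argument handles both repairs. We lift strategies from the smaller game to the larger one, and project strategies in the other direction. Playing a lifted strategy against any opponent then has the same visible outcome as playing the original strategy against the projected opponent. This identity gives both directions of the equivalence, for probabilities and rewards together. It needs no bisimulation, value iteration or determinacy theorem.

Our results are:

1. a counterexample to Theorem 1 of [5] (Theorem 1);
2. an equivalence for all the games and objectives of that theorem, with full-history strategies, for a modified transformation that removes only silent capabilities (Theorem 2);
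3. soundness of the original transformation when all unobservable rules are silent and succeed with probability 1 (Theorem 3), with examples showing that none of these requirements can simply be dropped.

Section 2 recalls games and rPATL, and Section 3 describes security games and the two transformations. Section 4 states the theorems and Section 5 examines their hypotheses. Sections 6 and 7 contain related work and conclusions. The proofs are in the Appendix. All numbered references to [5] are to its arXiv version of November 2022.

## 2 Preliminaries

### 2.1 Stochastic Games

We consider finite turn-based games between an attacker $A$ and a defender $D$. Each state $s$ has an active player, who chooses an enabled action $\sigma$. The next state is drawn from a distribution $\Delta(s,\sigma)$. A game comes with reward structures $\xi$, which assign nonnegative rewards to actions. A state with no other enabled action has a self-loop $\mathsf{stop}$ of reward $0$, so that all plays are infinite.

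A *coalition* is a set $C\subseteq\{A,D\}$, and $\bar C$ is its complement. A *strategy* of $C$ assigns a distribution over the enabled actions to each finite path ending in a state of $C$. As in [5, Appendix A], it may depend on the full history unless we say otherwise. Strategies $\gamma$ of $C$ and $\beta$ of $\bar C$ determine a distribution of plays from $s$, with expectation $\mathbb E_s^{\gamma,\beta}$.

### 2.2 Objectives

The step-unbounded formulas of rPATL are

$$\phi ::= \top \mid \alpha \mid \neg\phi \mid \phi\wedge\phi \mid \langle\!\langle C\rangle\!\rangle \mathsf P_{\bowtie q}[\phi\,\mathsf U\,\phi] \mid \langle\!\langle C\rangle\!\rangle \mathsf R^{\xi}_{\bowtie q}[\mathsf F\phi],$$

where $\alpha$ is a proposition, ${\bowtie}\in\{<,\le,\ge,>\}$, and $\mathsf F\phi$ means $\top\,\mathsf U\,\phi$.

Each of the last two forms has a *payoff* $f$ on plays. For $\mathsf P$, it is the indicator of the until formula. For $\mathsf R$, it is the reward collected before $\phi$ first holds, or $\infty$ if $\phi$ never holds. The formula holds at $s$ if $C$ has a *winning* strategy, that is, a strategy $\gamma$ with

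$$\mathbb E_s^{\gamma,\beta}[f]\bowtie q\quad\text{for every strategy }\beta\text{ of }\bar C.$$

A game satisfies a formula if its initial state does.

## 3 Partially-Observable Security Games

The model and the first transformation are those of [5].

**Attacker Behavior.** An attack graph has finitely many primitive capabilities, derived capabilities and rules. A rule $r$ has prerequisites $\mathrm{pre}(r)$, a derived capability $\mathrm{head}(r)$ and a success probability $p(r)$. It is enabled when the attacker is active, holds all the prerequisites and lacks the head. Success adds the head, and failure changes no capability. Initially the attacker holds exactly the primitive capabilities.

Each rule is either observable or unobservable. The set $V_O$ of observable capabilities consists of the primitive capabilities and the heads of observable rules.

**Defender Behavior.** The defender's actions are guarded probabilistic updates of its variables $V_D$. These variables include copies, initially accurate, of a set $V_{AD}$ of defense-triggering capabilities. Defender actions and observable rules update both copies of such a capability. Unobservable rules update only the attacker's copy.

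**Security Game.** A state of $\mathcal G$ consists of the attacker's capabilities, a valuation of $V_D$ and the active player. At each step, a scheduler selects the next active player. It reads no capability outside $V_O$, since it must also serve for $[\mathcal G]$ [5, Equation (3)]. In [5, Definition 3] it is applied to the state before the step. Our positive results also allow it to depend on the action and the updated state.

The game is *ODT* (it has observable defense triggers) if $V_{AD}\subseteq V_O$. An *observable step-unbounded objective* is a formula of Section 2.2 whose propositions concern only $V_O\cup V_D$. The *defense* objectives of [5] further require $C\subseteq\{D\}$ in every $\mathsf P$ operator.

**The Original Transformation.** Expand an observable rule $r$ into a tree as follows. Each prerequisite either becomes a leaf, which is allowed if it lies in $V_O$, or is derived by an unobservable rule that is expanded in turn. No rule is repeated along a branch.

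The game $[\mathcal G]$ keeps $V_O$, $V_D$, the defender and the scheduler, and stores shared variables once. It has one attacker transition for each such tree [5, Definition 8]. This transition requires the leaves and the absence of $\mathrm{head}(r)$, and on success it adds $\mathrm{head}(r)$. Its success probability is the product of the probabilities of the rules in the tree, and its reward is the sum of their rewards.

**The Corrected Transformation.** We remove only capabilities of the following kind.

**Definition 1 (Silent Capability).** A capability $w\notin V_O$ is *silent* if every rule $r$ with head $w$ satisfies these conditions:

- **(S1)** No defender action takes a prerequisite of $r$ away from the attacker.
- **(S2)** Whenever $r$ is played in a reachable state, the attacker remains active.
- **(S3)** $p(r)>0$, and all rewards of $r$ are $0$.

A rule is *silent* if its head is. We write $W$ for the set of silent capabilities.

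Write a state of $\mathcal G$ as $(o,Y)$, where $Y\subseteq W$ is the set of silent capabilities held and $o$ is everything else, including the active player. Let $\mathrm{cap}(o)$ be the set of non-silent capabilities held by the attacker. Let $\mathrm{cl}(o)$ be the least set $Z\subseteq W$ such that

$$\mathrm{pre}(r)\subseteq \mathrm{cap}(o)\cup Z\ \Longrightarrow\ \mathrm{head}(r)\in Z\qquad\text{for every silent rule }r. \tag{1}$$

No silent rule is enabled at $(o,\mathrm{cl}(o))$.

**Definition 2 (Reduced Game).** The perfect game $\mathcal G/W$ has the components $o$ as its states. At $o$ it has the actions, rewards and transitions that $\mathcal G$ has at $(o,\mathrm{cl}(o))$, with the second component of each successor forgotten. It starts at the first component of the initial state of $\mathcal G$.

## 4 Soundness

Theorem 1 of [5] asserts that $\mathcal G\models\phi$ if and only if $[\mathcal G]\models\phi$, for all ODT games and all observable step-unbounded defense objectives. Our first result refutes this.

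**Theorem 1 (Counterexample).** *There is an ODT game $\mathcal G$ with four attack rules, all probabilities equal to 1, and an observable capability $g$, such that*

$$[\mathcal G]\models\langle\!\langle D\rangle\!\rangle\mathsf P_{\le0}[\mathsf F g],$$

*although every play of $\mathcal G$ from its initial state reaches $g$.*

The proof is in Appendix A.

The asserted equivalence becomes true, even for arbitrary coalitions, when $[\mathcal G]$ is replaced by $\mathcal G/W$.

**Theorem 2 (Soundness of the Corrected Transformation).** *Let $\mathcal G$ be an ODT game and $\phi$ an observable step-unbounded objective. With full-history strategies,*

$$\mathcal G\models\phi\iff\mathcal G/W\models\phi.$$

*For a $\mathsf P$ or $\mathsf R$ objective of the defender, a strategy wins in $\mathcal G/W$ if and only if it wins in $\mathcal G$ when applied to the history with silent steps and silent capabilities erased.*

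The proof is in Appendix B.

We now return to partial observation and to the original transformation. Call a defender strategy *observation-based* if it depends only on what is left of the history after erasing the unobservable steps and the capabilities outside $V_O$.

**Theorem 3 (Conditional Soundness of the Original Transformation).** *Let $\mathcal G$ be an ODT game in which every unobservable rule is silent.*

1. *Theorem 2 also holds when the defender in $\mathcal G$ is restricted to observation-based strategies.*
2. *On reachable states, $\mathcal G/W$ is the game obtained from $[\mathcal G]$ by giving every transition for an observable rule $r$ the success probability $p(r)$.*
3. *If every unobservable rule also has probability 1, then $\mathcal G$ and $[\mathcal G]$ satisfy the same observable step-unbounded objectives, and winning defender strategies correspond as in Theorem 2.*

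The proof is in Appendix C.

## 5 Discussion

Theorem 3(3) asks five things of an unobservable rule: irrevocable prerequisites, retention of the turn, probability 1, reward 0, and a head outside $V_O$. The game of Theorem 1 violates only the first. Each example below violates exactly one of the others.

Unless stated otherwise, the examples have a primitive capability $c$, an unobservable rule $c\vdash h$ and an observable rule $h\vdash g$. Probabilities are 1, rewards are 0, $V_{AD}=\emptyset$, and the attacker is always active. The defender's only action sets a private flag $d$, which is initially false.

**Example 1 (Turn).** Let the players alternate, with the attacker first. Then $d$ precedes $g$ in $\mathcal G$, whereas $g$ precedes $d$ in $[\mathcal G]$. Only $\mathcal G$ satisfies $\langle\!\langle D\rangle\!\rangle\mathsf P_{\ge1}[\neg g\,\mathsf U\,d]$.

**Example 2 (Probability).** Give $c\vdash h$ probability $1/2$ and give $h\vdash g$ reward 1. In $\mathcal G$ the reward is paid once. In $[\mathcal G]$ it is paid at each attempt of a transition that succeeds with probability $1/2$, so its expected total is 2. Only $\mathcal G$ satisfies $\langle\!\langle D\rangle\!\rangle\mathsf R^\xi_{\le1}[\mathsf F g]$.

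**Example 3 (Reward).** Give $c\vdash h$ reward 1 and give $h\vdash g$ probability $1/2$. The expected totals are again 1 and 2, and the same formula separates the games.

**Example 4 (Observable Head).** Use instead an unobservable rule $c\vdash g$ and observable rules $c\vdash a$ and $a\vdash g$. The direct route to $g$ is absent from $[\mathcal G]$. Only $[\mathcal G]$ satisfies $\langle\!\langle D\rangle\!\rangle\mathsf P_{\ge1}[\neg g\,\mathsf U\,a]$.

Thus no requirement can be deleted from Theorem 3(3), although a particular game may violate one and still be transformed correctly.

Theorem 2 has its own limitation. Unobservable rules that are not silent remain in $\mathcal G/W$, and a defender strategy may depend on them. If $W$ is empty, nothing is removed. We claim observation-based strategies only under the hypothesis of Theorem 3.

## 6 Related Work

**Games in Security.** The model, the transformation $[\mathcal G]$ and the soundness question are due to Khakpour and Parker [5]. Their conference paper [6] also announces a soundness theorem. We have not compared its formal definitions with those of [5], and we know of no earlier counterexample or correction. Computing an attacker's capabilities as a monotone closure is standard in attack graph analysis [1, 8]. Condition (S1) imposes that monotonicity on the removed rules only.

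**Abstraction of Internal Steps.** Segala and Lynch [9] show that, in the absence of divergence, probabilistic branching bisimulation preserves a next-free probabilistic logic. Timmer, Stoelinga and van de Pol [10] reduce probabilistic automata by giving priority to confluent internal steps and keeping one representative state per class. Our lifted strategies and the states $(o,\mathrm{cl}(o))$ use this idea. Their confluent steps are deterministic, whereas silent rules may fail and be retried, and we also treat two players and rewards. Zhang and Pang [12] study logic-preserving simulations between probabilistic games.

**Analysis under Partial Observation.** General one-sided games are much harder than perfect games, and their quantitative reachability problem is undecidable (see [2]). Elfar, Wang and Pajic [4] simulate hidden information in a perfect game by delaying actions. The cancellation in our Lemma 2 is the classical argument behind Kuhn's theorem [7] and the sequence form [11]. We give it in full for the present setting.

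## 7 Conclusions

The transformation of [5] is not sound for all ODT games. Removing only silent capabilities is sound for all of them under full-history semantics, and this follows from one invariant and one identity between strategies. When every unobservable rule is silent, observation-based defenses suffice, and the original construction needs only a change of probabilities. We leave open how to obtain a compact exact reduction with observation-based strategies when unobservable rules pass the turn or have revocable prerequisites.

## Appendix

### A. Proof of Theorem 1

Take a primitive capability $c$, derived capabilities $h,a,b,g$, and the rules

$$r_h: c\vdash h,\qquad r_a: h\vdash a,\qquad r_b: a\vdash b,\qquad r_g: h,b\vdash g.$$

Only $r_h$ is unobservable. Let $V_D=V_{AD}=V_O=\{c,a,b,g\}$, so that the game is ODT. The defender has one action, $\mathsf{patch}$, which has guard $\top$ and sets $c$ to false. All probabilities are 1 and all rewards are 0. The attacker starts, and the scheduler returns $D$ exactly on the states where both $a$ and $c$ hold.

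We denote a state by the capabilities held and the active player. Every reachable state has exactly one enabled action, so the players' information is irrelevant. The only play of $\mathcal G$ begins

$$(c;A)\xrightarrow{r_h}(ch;A)\xrightarrow{r_a}(cha;A)\xrightarrow{r_b}(chab;D)\xrightarrow{\mathsf{patch}}(hab;D)\xrightarrow{\mathsf{patch}}(hab;A)\xrightarrow{r_g}(habg;A).$$

The defender moves twice because the scheduler reads the state before each step.

In $[\mathcal G]$, the transitions for $r_a$, $r_b$ and $r_g$ require $\{c\}$, $\{a\}$ and $\{c,b\}$ respectively. The only play is

$$(c;A)\xrightarrow{r_a}(ca;A)\xrightarrow{r_b}(cab;D)\xrightarrow{\mathsf{patch}}(ab;D)\xrightarrow{\mathsf{patch}}(ab;A),$$

after which no rule is enabled. It never reaches $g$. ∎

If the scheduler reads the state after each step instead, $\mathsf{patch}$ occurs once, just after $r_a$, and the conclusion is the same.

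The example contradicts Case ii of the weak bisimulation proof in [5, Appendix B]. The states $(hab;A)$ and $(ab;A)$ are related there, but only the first can perform $r_g$.

### B. Proof of Theorem 2

Lemma 1 compares single steps of the two games, and Lemma 2 compares their strategies.

**Lemma 1.** *Let $(o,Y)$ be a reachable state of $\mathcal G$.*

- *(a) A silent step from $(o,Y)$ leaves $o$ unchanged and earns no reward. Under any strategies, a play from $(o,Y)$ almost surely has finitely many silent steps.*
- *(b) If no silent rule is enabled at $(o,Y)$, then the same actions are enabled at $(o,Y)$ in $\mathcal G$ and at $o$ in $\mathcal G/W$.*
- *(c) Every non-silent action enabled at $(o,Y)$ is enabled at $o$, with the same rewards and the same distribution of the next first component.*

*Proof.* (a) The first sentence follows from (S2) and (S3). Silent capabilities are never revoked, because $V_{AD}\subseteq V_O$. Hence at most $|W|$ silent steps succeed. By (S3), there is an $\varepsilon>0$ such that each silent step succeeds with probability at least $\varepsilon$, given the past. The expected number of silent steps is therefore at most $|W|/\varepsilon$.

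For (b) and (c) we use the invariant $Y\subseteq\mathrm{cl}(o)$. Initially $Y$ is empty. A silent step preserves the inclusion by (1). Any other step leaves $Y$ unchanged and, by (S1), cannot shrink $\mathrm{cl}(o)$.

(b) If the defender is active, the enabled actions do not depend on $Y$. If the attacker is active and no silent rule is enabled, then $Z=Y$ satisfies (1). Minimality and the invariant give $Y=\mathrm{cl}(o)$.

(c) Defender actions and $\mathsf{stop}$ are enabled at $o$ by (b). A non-silent rule stays enabled when $Y$ grows to $\mathrm{cl}(o)$, since its head is outside $W$. Neither the updates of these actions nor the scheduler depend on $Y$, and rewards depend only on the action. ∎

The *trace* $\mathrm{tr}(\pi)$ of a path $\pi$ from a reachable state is obtained by deleting the silent steps and forgetting the components $Y$. By (a) and (c), it is a path of $\mathcal G/W$, and the trace of a play is almost surely infinite.

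Fix an order on the silent rules. Given a strategy $\gamma$ of a coalition in $\mathcal G/W$, its *lift* $\gamma^\uparrow$ is the following strategy of that coalition in $\mathcal G$:

> After a history $\pi$, play the first enabled silent rule if there is one. Otherwise, draw an action from $\gamma(\mathrm{tr}(\pi))$.

This is a legal strategy by (b). At defender states it is simply $\gamma\circ\mathrm{tr}$.

**Lemma 2.** *Fix a reachable state $s=(o,Y)$, a coalition $K$ and a strategy $\beta$ of $\bar K$ in $\mathcal G$. There is a strategy $\beta^\downarrow$ of $\bar K$ in $\mathcal G/W$ with the following property. For every strategy $\gamma$ of $K$ in $\mathcal G/W$, the trace of the play of $(\gamma^\uparrow,\beta)$ from $s$ has the same distribution as the play of $(\gamma,\beta^\downarrow)$ from $o$.*

*Proof.* Let $\tau=o_0\sigma_0\cdots o_n$ be a path of $\mathcal G/W$ with $o_0=o$, and let $\sigma$ range over the actions enabled at $o_n$. Write $Q_\gamma(\tau)$ and $Q_\gamma(\tau\sigma)$ for the probabilities, under $(\gamma^\uparrow,\beta)$, that the trace begins with $\tau$ and with $\tau\sigma$. Let $\Delta$ be the transition function of $\mathcal G/W$. Lemma 1(a) and (c) give

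$$Q_\gamma(o)=1,\qquad \sum_\sigma Q_\gamma(\tau\sigma)=Q_\gamma(\tau),\qquad Q_\gamma(\tau\sigma o')=Q_\gamma(\tau\sigma)\,\Delta(o_n,\sigma)(o'). \tag{2}$$

Suppose that $o_n$ belongs to $K$. Silent steps change neither the trace nor the active player, so the next non-silent action is drawn from $\gamma(\tau)$. Thus

$$Q_\gamma(\tau\sigma)=Q_\gamma(\tau)\,\gamma(\tau)(\sigma). \tag{3}$$

Suppose instead that $o_n$ belongs to $\bar K$. Expand $Q_\gamma(\tau)$ and $Q_\gamma(\tau\sigma)$ as sums over histories of $\mathcal G$, each cut off as soon as it has produced $\tau$ or $\tau\sigma$ respectively. In every term, $\gamma$ enters only through the common factor

$$\kappa_\gamma=\prod_{i<n,\ o_i\text{ belongs to }K}\gamma(o_0\sigma_0\cdots o_i)(\sigma_i).$$

Hence $Q_\gamma(\tau)=\kappa_\gamma\, m(\tau)$ and $Q_\gamma(\tau\sigma)=\kappa_\gamma\, m(\tau\sigma)$, where $m\ge0$ does not depend on $\gamma$. The strategy that always chooses uniformly has $\kappa_\gamma>0$, so (2) gives $\sum_\sigma m(\tau\sigma)=m(\tau)$.

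Define $\beta^\downarrow(\tau)(\sigma)=m(\tau\sigma)/m(\tau)$ when $m(\tau)>0$, and let $\beta^\downarrow$ be arbitrary elsewhere. Then, for every $\gamma$,

$$Q_\gamma(\tau\sigma)=Q_\gamma(\tau)\,\beta^\downarrow(\tau)(\sigma). \tag{4}$$

Equations (2)–(4) are the recursion that defines the probabilities of finite paths under $(\gamma,\beta^\downarrow)$. These probabilities determine the distribution of plays. ∎

*Proof of Theorem 2.* We show by induction on $\phi$ that, for every reachable $s=(o,Y)$,

$$s\models\phi\text{ in }\mathcal G\iff o\models\phi\text{ in }\mathcal G/W.$$

Propositions do not mention $W$, and the Boolean cases are immediate.

Let $\phi$ be a $\mathsf P$ or $\mathsf R$ formula with coalition $C$ and bound $\bowtie q$. Let $f$ and $f'$ be its payoffs in $\mathcal G$ and $\mathcal G/W$. By induction, each proper subformula has the same truth value at a reachable state and at its first component. A silent step only repeats that component and earns no reward. Hence $f(\pi)=f'(\mathrm{tr}(\pi))$ whenever the trace is infinite, which is almost surely the case.

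Suppose that $\gamma$ wins for $C$ at $o$. For every strategy $\beta$ of $\bar C$ in $\mathcal G$, Lemma 2 with $K=C$ gives

$$\mathbb E_s^{\gamma^\uparrow,\beta}[f]=\mathbb E_o^{\gamma,\beta^\downarrow}[f']\bowtie q.$$

So $\gamma^\uparrow$ wins at $s$.

Conversely, suppose that $\beta$ wins for $C$ at $s$. For every strategy $\gamma$ of $\bar C$ in $\mathcal G/W$, Lemma 2 with $K=\bar C$ gives

$$\mathbb E_o^{\beta^\downarrow,\gamma}[f']=\mathbb E_s^{\beta,\gamma^\uparrow}[f]\bowtie q.$$

So $\beta^\downarrow$ wins at $o$. This completes the induction.

For the statement about strategies, we have just seen that if a defender strategy $\gamma$ wins, then so does $\gamma^\uparrow=\gamma\circ\mathrm{tr}$. Suppose conversely that $\gamma^\uparrow$ wins, and let $\eta$ be any attacker strategy in $\mathcal G/W$. Lemma 2 with $K=\{A,D\}$ gives $\mathbb E_o^{\gamma,\eta}[f']=\mathbb E_s^{\gamma^\uparrow,\eta^\uparrow}[f]\bowtie q$, so $\gamma$ wins. ∎

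### C. Proof of Theorem 3

By hypothesis, the silent rules are exactly the unobservable rules, and $W$ consists of all capabilities outside $V_O$.

(1) The only strategies that the proof of Theorem 2 constructs in $\mathcal G$ are lifts. At defender states a lift depends only on the trace, so it is observation-based. The same proof therefore applies under the restriction.

(2) No unobservable rule changes a capability in $V_{AD}$, so its two copies always agree and can be identified. The two games then have the same variables, initial state, defender and scheduler.

An observable rule $r$ is enabled at an attacker state $o$ of $\mathcal G/W$ exactly when its head is absent and

$$\mathrm{pre}(r)\subseteq\mathrm{cap}(o)\cup\mathrm{cl}(o).$$

By (1), $\mathrm{cl}(o)$ consists of the silent capabilities that have a finite derivation tree from $\mathrm{cap}(o)$ using silent rules. A smallest such tree repeats no rule along a branch. The displayed inclusion therefore holds exactly when one of the trees for $r$ in Section 3 has all its leaves in $\mathrm{cap}(o)$. So $r$ is enabled in $\mathcal G/W$ exactly when some transition for $r$ is enabled in $[\mathcal G]$.

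Each such transition adds $\mathrm{head}(r)$ on success and, by (S3), has the rewards of $r$. Once its probability is set to $p(r)$, it is the transition for $r$ in $\mathcal G/W$.

(3) If all unobservable rules have probability 1, the product attached to each tree for $r$ is already $p(r)$. By (2), the games $\mathcal G/W$ and $[\mathcal G]$ coincide on reachable states, and Theorem 2 applies. ∎
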